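# Reducing Monodic Possibilistic Logic to Classical Entailment, with an Application to Terminological Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hollunder reduced possibilistic entailment to classical entailment for closed formulas that carry a constant lower bound on their possibility or necessity. We extend the reduction to open formulas. Degrees may be nested, may occur under quantifiers, and may be related by polynomial inequalities with rational coefficients. Equality and counting quantifiers are allowed. We assume *monodicity*: each inequality has at most one free variable. The possible worlds share a domain but may interpret all symbols differently.

Decidability transfers to this language from every equality-free class of sentences that is closed under conjunction and renaming and contains the one-variable sentences. For such classes with equality we give an exact criterion. Over two-variable logic with counting, and for a corresponding extension of the terminological logic $\mathcal{ALCN}$, satisfiability is NExpTime-complete with linear inequalities and succ-$\exists\mathbb R$-complete with polynomial ones. A second free variable in the inequalities, or one rigid role, leads to undecidability.

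## 1 Introduction

Possibilistic logic [4] describes incomplete knowledge by the degrees $\Pi p$ and $Np$ to which a formula $p$ is possible and necessary. In its standard form, a knowledge base $\Phi$ consists of pairs $(p,\Pi\alpha)$ and $(p,N\alpha)$, where $p$ is closed and $\alpha$ is a constant lower bound.

Hollunder [10, Theorem 3.4] showed that this logic needs no calculus of its own. Let $\Phi_\alpha$ and $\Phi^\alpha$ contain the formulas whose necessity weight is at least $\alpha$ and greater than $\alpha$, respectively. For $\alpha>0$, the base entails $(p,N\alpha)$ iff $\Phi_\alpha\models p$. It entails $(p,\Pi\alpha)$ iff $\Phi^0\models p$ or $\Phi^{1-\beta}\cup\{q\}\models p$ for some $(q,\Pi\beta)\in\Phi$ with $\beta\ge\alpha$. In particular, decidability is inherited from the classical language.

The restriction to closed formulas and constant bounds excludes natural kinds of knowledge. The possibilistic reading [2] of the default "$C$'s are normally $D$'s", imposed on each individual, is

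$$\forall x\,\big(\Pi C(x)=0\ \vee\ \Pi(C(x)\wedge D(x))>\Pi(C(x)\wedge\neg D(x))\big).\tag{1}$$

Here two degrees are compared, and both depend on $x$. The conclusion of [10] names this free variable as an obstacle to treating terminological defaults.

We reduce reasoning with such sentences to classical reasoning. We allow all polynomial inequalities between degrees, provided that each has at most one free variable. The difficulty is that a model may need infinitely many different degrees, whose suprema are not attained. Moreover, counting quantifiers prevent us from freely duplicating individuals. We show that finitely many suprema, with one classical interpretation for each, nevertheless carry all the necessary information.

Several lines of work are close to ours.

- Generalized possibilistic logic [5] allows Boolean combinations of weighted formulas, and qualitative possibility logic [6] allows comparisons. Both are propositional. The possibilistic description logics of [16] attach weights to closed axioms.
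- Weights that depend on variables are discussed in [4]. Friedman, Halpern and Koller [7] study sentences such as (1), but their completeness theorem concerns the more general plausibility structures.
- Monodicity comes from first-order temporal and modal logic [19]. Jung, Lutz, Goncharov and Schröder [11] use it to transfer decidability to a logic of probabilities.
- The closest results with counting are due to Artale et al. [1] and to Gómez Álvarez and Rudolph [8]. They prove NExpTime-completeness for monodic S5 over $\mathcal C^2$, the two-variable logic with counting. This is the case of our language in which the only test on a degree is $\Pi p>0$. We keep the same bound for all linear inequalities, and determine the complexity for polynomial ones.

Treating degrees as time points does not give our results, since one-variable temporal logics with counting are already undecidable [9]. To our knowledge, decidability was not known even for defaults (1) over $\mathcal C^2$.

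Section 2 defines the logic. Section 3 presents the proof method and shows that it is sound and complete. Section 4 applies it to terminological logics.

## 2 Possibilistic Logic with Open Formulas

We add one formation rule to first-order logic with equality and counting quantifiers $\exists^{\ge k}$. If $p_1,\dots,p_k$ are formulas and $f$ is a polynomial with rational coefficients, then

$$f(\Pi p_1,\dots,\Pi p_k)\ge 0$$

is a formula, called a *degree atom*. Its free variables are those of the $p_i$. It is *linear* if $f$ has degree at most one. We write $Np$ for $1-\Pi\neg p$, and express $<$ and $=$ by Boolean combinations. A formula is *monodic* if each of its degree atoms has at most one free variable. A *knowledge base* is a finite set of monodic sentences.

A *structure* consists of a nonempty domain $D$, a set of worlds, a classical interpretation on $D$ for each world, and a distribution $\pi$. The distribution gives each world a degree in $(0,1]$, and gives some world the degree 1. Under an assignment $\nu$ to the variables, $\Pi p$ has the value

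$$\sup\{\pi(w)\mid w,\nu\models p\},\qquad \sup\emptyset:=0 .$$

The remaining clauses are classical. The truth of a degree atom thus depends on the assignment but not on the world.

A structure is a *model* of $\Phi$ if all sentences of $\Phi$ hold in all its worlds. We write $\Phi\models\phi$ if every model of $\Phi$ is a model of $\phi$. Therefore

$$\Phi\models\phi\quad\text{iff}\quad\Phi\cup\{\Pi\neg\phi>0\}\text{ has no model.}\tag{2}$$

A symbol is *rigid* if all worlds interpret it alike. No symbol is assumed rigid. However, $\forall x\,(P(x)\leftrightarrow\Pi P(x)>0)$ makes a unary predicate rigid, and $\exists x\,N(x=a)=1$ makes a constant rigid.

As an example, take the following variant of the lottery in [7]:

$$\forall x\ \Pi\,\mathit{Win}(x)<1,\qquad \Pi\,\exists x\,\mathit{Win}(x)=1.\tag{3}$$

The degrees $\Pi\,\mathit{Win}(a)$ must approach 1 without reaching it, so infinitely many of them are positive. For a model, choose distinct elements $a_2,a_3,\dots$, and let $a_k$ be the only winner in a world of degree $1-1/k$. Add a world of degree 1 without winners.

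**The logic of [10] is a special case.** It differs in that interpretations have their own domains, and there is an absurd interpretation that satisfies everything. Take a fresh unary predicate $E$, required to be nonempty and closed under the function symbols and constants, and a fresh propositional letter $Z$. Write $p^E$ for the relativization of $p$ to $E$. For rational $\alpha$, translate $(p,\Pi\alpha)$ to $\Pi(p^E\vee Z)\ge\alpha$ and $(p,N\alpha)$ to $N(p^E\vee Z)\ge\alpha$.

Given a distribution in the sense of [10], discard the interpretations of degree 0. Replace each remaining classical one by a countable, elementarily equivalent one, placed in $\mathbb N$ as the $E$-part of a $\neg Z$-world. Replace the absurd one by a $Z$-world. Conversely, given a structure, assign to a classical interpretation the supremum of $\pi$ over the $\neg Z$-worlds having it as $E$-part. Assign to the absurd interpretation the supremum over the $Z$-worlds. Both constructions preserve normalization and all degrees.

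## 3 A Proof Method for Monodic Possibilistic Logic

By (2), it suffices to decide whether a knowledge base $\Phi$ has a model. We first separate its classical part from its numerical part. We then define the classical tests and prove soundness and completeness.

### 3.1 The classical skeleton

Let $p_1,\dots,p_n$ be the formulas to which $\Pi$ is applied in $\Phi$, and let $\delta_1,\dots,\delta_m$ be the degree atoms of $\Phi$, at any depth. Replacing each term $\Pi p_i$ of the polynomial in $\delta_j$ by $u_i$ gives an inequality $\theta_j(u)$ on vectors $u\in[0,1]^n$.

As usual for monodic logics [19], we introduce fresh unary predicates $P_1,\dots,P_n$ and $R_1,\dots,R_m$. Obtain $q^\circ$ from a formula $q$ by replacing each outermost degree atom $\delta_j$ by $R_j(x)$ if its free variable is $x$, and by $\exists x\,R_j(x)$ if it is closed. The *skeleton* of $\Phi$ is the classical sentence

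$$\chi:=\bigwedge_{\phi\in\Phi}\phi^\circ\ \wedge\ \bigwedge_{i=1}^n\forall x\,(P_i(x)\leftrightarrow p_i^\circ),$$

where $x$ is the free variable of $p_i$ if there is one. The *type* of an element $a$ in a classical interpretation is $\mathrm{tp}(a):=\{i\mid P_i(a)\text{ holds}\}$.

The *degree map* of a structure is the map $v:D\to[0,1]^n$ such that $v_i(a)$ is the value of $\Pi p_i$ at $a$. Now let $v:D\to[0,1]^n$ be any map, and let $0<r\le1$. An interpretation $\mathcal A$ on $D$ *fits $v$ at level $r$* if

- $\mathcal A\models\chi$,
- $R_j^{\mathcal A}=\{a\mid\theta_j(v(a))\}$ for all $j$, and
- $v_i(a)\ge r$ whenever $i\in\mathrm{tp}(a)$.

**Lemma 3.1** *A map $v$ is the degree map of a model of $\Phi$ iff*

- (C1) *some interpretation fits $v$ at level 1, and*
- (C2) *whenever $0<r<v_i(a)$, some interpretation with $i\in\mathrm{tp}(a)$ fits $v$ at level $r$.*

*Proof.* Given a model, interpret $P_i$ by $p_i$ and $R_j$ by $\delta_j$ in each world $w$. The result fits $v$ at every level up to $\pi(w)$. Normalization gives (C1), and the definition of $\Pi$ gives (C2).

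For the converse we use an analogue of the canonical distribution of [10]. The worlds are all pairs $(\mathcal A,r)$ such that $\mathcal A$ fits $v$ at level $r$, and $\pi(\mathcal A,r):=r$. This distribution is normalized by (C1). The definition of fitting and (C2) give

$$\sup\{r\mid(\mathcal A,r)\text{ is a world and }a\in P_i^{\mathcal A}\}=v_i(a).$$

We show by induction that each subformula $q$ of $\Phi$ is equivalent to $q^\circ$ in every world. Only a degree atom $\delta_j$ needs attention. By induction and $\chi$, each of its arguments $p_i$ is equivalent to $P_i(x)$. Hence $\Pi p_i$ has the value $v_i(a)$ at $a$. Thus $\delta_j$ holds at $a$ iff $\theta_j(v(a))$, that is, iff $R_j(a)$. If $\delta_j$ is closed, this is so for every $a$, and $\delta_j$ is equivalent to $\exists x\,R_j(x)$.

All worlds satisfy $\chi$, so we have a model of $\Phi$ with degree map $v$. □

### 3.2 The classical tests

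Condition (C2) involves infinitely many levels. We replace them by finitely many.

The *kind* of a vector $u\in[0,1]^n$ is the list of truth values of all inequalities $\theta_j(u)$ and all comparisons $u_i\le u_j$. Let $K$ be the finite set of kinds. For $\kappa\in K$ put

$$U(\kappa,i):=\{j\mid u_j\ge u_i\},\qquad\text{where }u\text{ is any vector of kind }\kappa .$$

The *ceiling* of a model with degree map $v$ is the function

$$t(\kappa,i):=\sup\{v_i(a)\mid v(a)\text{ has kind }\kappa\}.$$

We shall determine exactly which functions are ceilings. Fix any $t:K\times\{1,\dots,n\}\to[0,1]$, and define the following.

- The index set $J$ consists of a symbol $*$ and the pairs $(\kappa,i)$ with $t(\kappa,i)>0$. The *levels* are $s_*:=1$ and $s_{(\kappa,i)}:=t(\kappa,i)$.
- $V$ is the set of vectors $u$ such that $u_i\le t(\kappa,i)$ for all $i$, where $\kappa$ is the kind of $u$.
- The *address* of $u$ consists of its kind and the sets $\{i\mid u_i\ge s_e\}$ for $e\in J$. A *cell* is a nonempty set $c$ consisting of all vectors of $V$ with a given address. We write $B_e(c)$ for their common set $\{i\mid u_i\ge s_e\}$.
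- For $e\neq *$, a set $S\subseteq\{1,\dots,n\}$ is *$e$-approachable in $c$* if for every $r<s_e$ there is a $u\in c$ with $u_i>r$ for all $i\in S$.

The *table* $\tau(t)$ records $J$, the addresses of the cells, and the approachable sets. There are only finitely many possible tables.

To each table $\tau$ we assign a sentence $\psi_\tau$. It has a unary predicate $X_c$ for each cell, and a separate copy of the signature of $\chi$ for each $e\in J$. An interpretation of this signature amounts to sets $X_c$ and interpretations $\mathcal A_e$ on a common domain. Write $\mathrm{tp}_e(a)$ for the type of $a$ in $\mathcal A_e$. Call $a\in X_c$ *$e$-safe* if $\mathrm{tp}_e(a)\subseteq B_e(c)$. The sentence $\psi_\tau$ states the following.

- **(T0)** Every $\mathcal A_e$ satisfies $\chi$.
- **(T1)** Every element lies in exactly one $X_c$. In each $\mathcal A_e$, the predicate $R_j$ is the union of those $X_c$ for which $\theta_j$ holds on $c$.
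- **(T2)** Every element is $*$-safe. For $e\ne *$ and $a\in X_c$, the set $\mathrm{tp}_e(a)$ is $e$-approachable in $c$.
- **(T3)** For $e\ne *$ and each $c$, either all elements of $X_c$ are $e$-safe, or infinitely many are.
- **(T4)** For $e=(\kappa,i)\in J$, there are a cell $c$ of kind $\kappa$ and an $a\in X_c$ with $i\in\mathrm{tp}_e(a)\subseteq U(\kappa,i)$.

Apart from the copies of $\chi$, this uses only unary predicates, one variable, and positive occurrences of "there are infinitely many".

Informally, $\mathcal A_e$ is a limit of worlds whose degrees tend to $s_e$. Its unsafe elements stand for roles, like that of the winner in (3), which must pass to new individuals as the limit is approached.

### 3.3 Soundness and completeness

The method declares $\Phi$ unsatisfiable when every $\psi_{\tau(t)}$ is unsatisfiable. We begin with its soundness.

**Lemma 3.2** *If $t$ is the ceiling of a model of $\Phi$, then $\psi_{\tau(t)}$ is satisfiable.*

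*Proof.* Let $v:D\to[0,1]^n$ be the degree map of the model. Its values lie in $V$, so every element lies in exactly one of the sets $D_c:=v^{-1}(c)$. Let $\Gamma$ be the first-order theory consisting of (T0), (T1), (T2), (T4) and, for each $e\ne*$, the following sentences:

- if $D_c$ is finite: "all elements of $X_c$ are $e$-safe";
- if $D_c$ is infinite: "at least $k$ elements of $X_c$ are $e$-safe", for every $k$.

Every model of $\Gamma$ satisfies $\psi_{\tau(t)}$. By compactness, it suffices to satisfy $\Gamma$ with $k$ bounded by an arbitrary $k_0$.

Use the domain $D$ and put $X_c:=D_c$. By (C1), choose $\mathcal A_*$ fitting $v$ at level 1. All elements are then $*$-safe. Let $F$ be a finite set that contains every finite $D_c$ and $k_0$ elements of every infinite $D_c$.

Fix $e=(\kappa,i)\in J$. Choose $r_0\in(0,s_e)$ such that:

(a) if $S$ is not $e$-approachable in $c$, then no $u\in c$ has $u_j>r_0$ for all $j\in S$;

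(b) if $b\in F$ and $v_j(b)<s_e$, then $v_j(b)<r_0$.

These are finitely many requirements, and each holds for all $r_0$ sufficiently close to $s_e$.

By the definition of the ceiling, there is an $a$ such that $v(a)$ has kind $\kappa$ and $v_i(a)>r_0$. Choose $r$ with $r_0<r<v_i(a)$ and with $r>v_j(a)$ for all $j\notin U(\kappa,i)$. By (C2), some $\mathcal A_e$ fits $v$ at level $r$ and has $i\in\mathrm{tp}_e(a)$.

Fitting gives (T0) and (T1). The choice of $r$ forces $\mathrm{tp}_e(a)\subseteq U(\kappa,i)$, which is (T4). For every element $b$ and every $j\in\mathrm{tp}_e(b)$ we have $v_j(b)\ge r>r_0$. Hence (a) gives (T2), and (b) shows that all elements of $F$ are $e$-safe. □

For completeness, the single witness in (T4) has to serve all elements of its kind. We achieve this by permuting the domain, an idea used for S5 in [8]; see also [1]. Here the permutation must also respect degrees. This is why kinds record the order of the coordinates.

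**Proposition 3.3** *Let $\mathcal A$ fit $v$ at level $r$, let $v(a)$ and $v(b)$ have kind $\kappa$, and let $i\in\mathrm{tp}(a)\subseteq U(\kappa,i)$. Suppose that $v_i(b)\ge r$, and that $v_j(b)<r$ for all $j\notin U(\kappa,i)$. Then the interpretation obtained by exchanging $a$ and $b$ fits $v$ at level $r$, and $i$ belongs to the type of $b$ in it.*

*Proof.* The new interpretation is isomorphic to $\mathcal A$, so it satisfies $\chi$. Since the kinds agree, the $R_j$ are unchanged. The assumption on $b$ implies $\mathrm{tp}(b)\subseteq U(\kappa,i)$ in $\mathcal A$, so both exchanged types are subsets of $U(\kappa,i)$. For $j\in U(\kappa,i)$ we have $v_j(a)\ge v_i(a)\ge r$ and $v_j(b)\ge v_i(b)\ge r$. □

**Lemma 3.4** *If $\psi_{\tau(t)}$ is satisfiable, then $t$ is the ceiling of a model of $\Phi$.*

*Proof.* Take a model of $\psi_{\tau(t)}$ with an at most countable domain $D$. One exists because elementary substructures preserve the infinity of definable sets.

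Define $v$ so that it maps each $X_c$ into $c$. If $X_c$ is finite, choose the values arbitrarily. If $X_c$ is infinite, choose an at most countable dense subset of $c$, and let $v$ take each of its values infinitely often on $X_c$.

*Claim.* For $e\ne*$ and $0<r<s_e$, there is a permutation $g$ of $D$ that preserves every $X_c$ and such that the image $g(\mathcal A_e)$ fits $v$ at level $r$.

By (T0) and (T1), any permutation preserving the $X_c$ meets the first two conditions of fitting. It remains to ensure that

$$v_j(g(a))\ge r\quad\text{for all }a\in D\text{ and }j\in\mathrm{tp}_e(a).$$

If $a\in X_c$ is $e$-safe, this holds for every choice of $g(a)\in X_c$. So if all elements of $X_c$ are $e$-safe, let $g$ be the identity on $X_c$.

Otherwise, by (T3), $X_c$ has infinitely many $e$-safe elements. For an unsafe $a\in X_c$, the set

$$\{u\in c\mid u_j>r\text{ for all }j\in\mathrm{tp}_e(a)\}$$

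is open in $c$, and it is nonempty by (T2). Its preimage $Y_a\subseteq X_c$ under $v$ is therefore infinite. Enumerate the unsafe elements of $X_c$. For each such $a$ in turn, pick two elements of $Y_a$ that have not been picked before, and let the first be $g(a)$.

Infinitely many elements of $X_c$ are not used as images. This is clear if the enumeration is finite, and otherwise it is ensured by the second picks. Map the safe elements bijectively onto the unused ones. This proves the claim.

We now verify the conditions of Lemma 3.1. By (T0)–(T2), $\mathcal A_*$ fits $v$ at level 1, which is (C1).

For (C2), let $0<r'<v_i(b)$, and let $\kappa$ be the kind of $v(b)$. Since $v(b)\in V$, the pair $e=(\kappa,i)$ lies in $J$ and $v_i(b)\le s_e$. Choose $r$ with $r'<r<v_i(b)$ and with $r>v_j(b)$ for all $j\notin U(\kappa,i)$. The claim and (T4) provide an interpretation fitting $v$ at level $r$ and an element $a$ as required in Proposition 3.3. That proposition yields an interpretation with $i\in\mathrm{tp}(b)$ which fits $v$ at level $r$, and hence at level $r'$.

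Thus $v$ is the degree map of a model of $\Phi$. Its ceiling is at most $t$, because $v(D)\subseteq V$. If $0<r<t(\kappa,i)$, the claim and (T4) give an element $a$ such that $v(a)$ has kind $\kappa$ and $v_i(a)\ge r$. So the ceiling equals $t$. □

We can now state the main result.

**Theorem 3.5** *Let $\Phi$ be a finite set of monodic sentences.*

1. *A function $t$ is the ceiling of a model of $\Phi$ iff $\psi_{\tau(t)}$ is satisfiable.*
2. *From $\Phi$ and a monodic sentence $\phi$ one can compute ordinary first-order sentences $\psi_1,\dots,\psi_k$ such that*
$$\Phi\models\phi\quad\text{iff}\quad\psi_l\models\bot\ \text{ classically, for all }l.$$
*If the skeleton of $\Phi\cup\{\Pi\neg\phi>0\}$ belongs to $\mathcal C^2$, so do the $\psi_l$.*

*Proof.* Part 1 combines Lemmas 3.2 and 3.4.

For part 2, apply part 1 to $\Phi\cup\{\Pi\neg\phi>0\}$. For each of the finitely many possible tables $\tau$, the definitions in Section 3.2 express $\tau(t)=\tau$ as a first-order formula over the real field. By Tarski's theorem we can compute the tables that occur.

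In each corresponding $\psi_\tau$, replace every statement "infinitely many $x$ satisfy $q(x)$" by

$$\forall x\big(q(x)\to\exists y\,(G(x,y)\wedge q(y))\big)\ \wedge\ \forall y\,\exists^{\le1}x\,G(x,y)\ \wedge\ \exists y\big(q(y)\wedge\forall x\,\neg G(x,y)\big),$$

with a fresh $G$ each time. Such a $G$ exists exactly when $q$ defines an infinite set. The replaced statements occur positively, so satisfiability is unchanged. The new formula belongs to $\mathcal C^2$. □

In particular, entailment is recursively enumerable for the whole monodic language, including equality and function symbols.

Call a class $\mathcal L$ of classical sentences *suitable* if it is closed under conjunction and injective renaming of symbols, and contains all equality-free one-variable sentences over unary predicates. Here "equality-free" also excludes counting quantifiers. A knowledge base is *over $\mathcal L$* if its skeleton belongs to $\mathcal L$.

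**Corollary 3.6** *Let $\mathcal L$ be suitable.*

1. *If $\mathcal L$ is equality-free, satisfiability of knowledge bases over $\mathcal L$ is decidable iff classical satisfiability in $\mathcal L$ is decidable.*
2. *In general, it is decidable iff one can decide, given $\psi\in\mathcal L$ and unary predicates $Q_1,\dots,Q_k$ ($k\ge 0$), whether $\psi$ has a model in which all $Q_l$ are infinite.*

*Proof.* (1) Replace "infinitely many" in (T3) by "at least one". This gives a weaker sentence, which belongs to $\mathcal L$. From a model of it on $D$, form one on $D\times\mathbb N$: relations are evaluated on first coordinates, and functions act on first coordinates and return second coordinate 0. Equality-free formulas are preserved and nonempty sets defined by them become infinite, so $\psi_\tau$ holds. Hence satisfiability of $\psi_\tau$ is decidable, and Theorem 3.5 applies. The converse holds because every classical sentence is a knowledge base.

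(2) To decide $\psi_\tau$, try all choices of alternatives in (T3), and name each set that must be infinite by a fresh predicate.

Conversely, given $\psi$ and the $Q_l$, add to $\psi$ for each $l$ a copy of (3) with a fresh predicate $\mathit{Win}_l$, together with $\forall x\,(\Pi\,\mathit{Win}_l(x)>0\to Q_l(x))$. This knowledge base is over $\mathcal L$. In any model of it, each world satisfies $\psi$ and makes all $Q_l$ infinite. If $\psi$ has such a classical model, use it in every world of the construction following (3), choosing the winners for $\mathit{Win}_l$ from $Q_l$. □

The theorem also determines the best bounds that follow from a knowledge base. If $p_i$ is closed, then $\Pi p_i=\max_\kappa t(\kappa,i)$. In the decidable cases, the ceilings form a computable finite union of semialgebraic sets $\{t\mid\tau(t)=\tau\}$. Quantifier elimination therefore computes the exact set of values that $\Pi p_i$ takes in models of $\Phi$. It is a finite union of intervals with algebraic endpoints.

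## 4 Terminological Logics with Possibilistic Concepts

### 4.1 The language

The concepts of $\mathcal{ALCN}$ are built from primitive concepts by the Boolean operations, the restrictions $\forall R.C$ and $\exists R.C$, and the number restrictions $(\ge k\,R)$ and $(\le k\,R)$. We add the concept constructor

$$[\,f(\Pi C_1,\dots,\Pi C_k)\ge0\,],$$

which denotes the individuals whose degrees satisfy the inequality. *Statements* are built from axioms $C\to D$ and assertions $C(a)$ and $R(a,b)$ by Boolean operations and degree atoms. Object names are rigid and distinct. The weighted axioms and assertions of [10] are degree atoms with a single statement as argument.

For an example in the setting of [10], suppose that every individual belongs to

$$[\,N\,\mathit{rich}\ \ge\ 0.9\cdot N\,\exists\mathit{owns}.\mathit{porsche}\,],$$

and that rich people are normally golfers in the sense of (1). Suppose also that Tom owns a Porsche with necessity at least $0.8$.

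For Tom we obtain $\Pi\neg\mathit{rich}\le0.28$, and hence $\Pi\,\mathit{rich}=1$. The default gives $\Pi(\mathit{rich}\sqcap\neg\mathit{golfer})<1$. Thus Tom is a golfer with positive necessity. No fixed positive bound follows, since he may be a rich non-golfer in a world of degree arbitrarily close to 1.

The usual translation of concepts into two-variable formulas turns statements into a knowledge base over $\mathcal C^2$. Object names become disjoint rigid singleton predicates. The translation also covers inverse roles, qualified number restrictions and nominals.

### 4.2 Complexity

Numbers are written in binary, and polynomials as sums of products without exponents. "Exponential" means $2^{\mathrm{poly}}$.

The class succ-$\exists\mathbb R$ [20] consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals whose syntax tree is described by a Boolean circuit. It lies between NExpTime and ExpSpace, and it equals nondeterministic exponential time on a real RAM [3, Lemma 2].

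For the upper bounds we use two known results. First, quantifiers can be eliminated in exponential time from formulas over the reals with at most two quantifier blocks [17]. For linear formulas, this can be done with linear output [18].

The second is Pratt-Hartmann's description of the models of a $\mathcal C^2$ sentence. Put $\mathbb N^*:=\mathbb N\cup\{\aleph_0\}$. A *counting system* is a Boolean combination of inequalities between linear expressions with natural coefficients. Its solvability over $\mathbb N^*$ is in NP: guess which unknowns are infinite, and solve the remaining existential Presburger formula.

**Proposition 4.1 (Pratt-Hartmann [14, 15])** *There is a nondeterministic exponential-time algorithm that, given a $\mathcal C^2$ sentence $\chi$ and unary predicates $Q_1,\dots,Q_k$, outputs a counting system whose unknowns include $z_S$ for $S\subseteq\{1,\dots,k\}$. A vector $(z_S)$ over $\mathbb N^*$ extends to a solution of some output iff $\chi$ has an at most countable model in which, for each $S$, exactly $z_S$ elements satisfy precisely the $Q_l$ with $l\in S$.*

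This formulation summarizes the frame construction of those papers; compare its use in [1, Section 7.3]. The algorithm guesses either a model of exponential size or a frame with exponentially many star-types. The unknowns of a frame count the elements of each star-type, and the reduction to few star-types preserves the 1-type of every element.

**Theorem 4.2** *Satisfiability of monodic knowledge bases over $\mathcal C^2$ is NExpTime-complete if all degree atoms are linear, and succ-$\exists\mathbb R$-complete in general. The same holds for finite sets of statements of Section 4.1. The lower bounds need neither roles, nor equality, nor counting.*

*Proof. Upper bounds.* We guess a table $\tau$, verify that $\tau=\tau(t)$ for some $t$, and verify that $\psi_\tau$ is satisfiable.

There are at most $2^{m+n^2}$ kinds, which can be computed in exponential time, and $|J|\le n|K|+1$. Guess the order, including ties, of the numbers $0$, $1$ and $t(\kappa,i)$. An address is then specified by a kind and, for each coordinate, an interval between consecutive levels. This leaves at most $|K|(|J|+1)^n$ candidate addresses, so $\tau$ has exponential size.

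That $u$ lies in $V$ and has a given address is a quantifier-free condition of polynomial size. It mentions at most $3n$ values of $t$: two interval ends and one upper bound for each coordinate. Nonemptiness of a candidate cell is therefore expressed with the prefix $\exists u$. Approachability is expressed with the prefix $\forall r\,\exists u$ and one more parameter.

Eliminate the quantifiers from each of these formulas separately. We obtain a quantifier-free formula of exponential size which says that $t$ has the guessed order and the table $\tau$. If all degree atoms are linear, this formula is linear, and its satisfiability is in NP in its size. Otherwise a real RAM guesses $t$ and evaluates the formula.

To test $\psi_\tau$, use unknowns $d_c$ for $|X_c|$ and $y_{e,c,S}$ for the number of $a\in X_c$ with $\mathrm{tp}_e(a)=S$. Require $\sum_S y_{e,c,S}=d_c$. Conditions (T2)–(T4) say that certain sums of these unknowns are zero, positive or infinite, and infinity of $z$ is expressed by $z+1\le z$.

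Let $T(c):=\{j\mid\theta_j\text{ holds on }c\}$. For each $e$, run the algorithm of Proposition 4.1 on $\chi$ and the predicates $P_i$ and $R_j$, using fresh unknowns. Require that its count for the $P$-pattern $S$ and the $R$-pattern $T$ be

$$\sum_{c\,:\,T(c)=T}y_{e,c,S}.$$

An at most countable model of $\psi_\tau$ gives a solution, for suitable runs. Conversely, given a solution, take disjoint sets $X_c$ of sizes $d_c$. For each $e$, split them according to the numbers $y_{e,c,S}$. Then transport the model of $\chi$ supplied by Proposition 4.1 along a bijection that matches the patterns. This yields a model of $\psi_\tau$. The whole counting system has exponential size, and both upper bounds follow.

*Lower bounds.* NExpTime-hardness is already known for one-variable S5 [12]. The following reduction gives both bounds.

Fix finitely many relations $\rho_1,\dots,\rho_h\subseteq[0,1]^3$, each defined by a Boolean combination of rational polynomial inequalities. A *succinct system* is a circuit that maps each $j\in\{0,1\}^M$ to a number $l(j)\le h$ and three strings $a_1(j),a_2(j),a_3(j)\in\{0,1\}^M$. A solution is a family of numbers $y_a\in[0,1]$ with

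$$(y_{a_1(j)},y_{a_2(j)},y_{a_3(j)})\in\rho_{l(j)}\quad\text{for all }j.$$

Reading $y>0$ as "true" shows that succinct 3SAT, which is NExpTime-complete [13], is a special case with linear relations.

With polynomial relations, the defining problem of succ-$\exists\mathbb R$ is a special case. Use one unknown for each variable and each node of the syntax tree. Let $y\in(0,1)$ code the real number $1/(1-y)-1/y$, and treat truth values as the reals 0 and 1. The value of each node is then constrained, in terms of its children or its label, by one of finitely many fixed semialgebraic relations. One further constraint makes the root true, and unused constraint numbers receive the trivial relation.

We now encode a succinct system. For each gate of the circuit take a unary predicate, make it rigid as in Section 2, and assert that at every $x$ these predicates describe a correct computation. Each individual then carries an input $j(x)$ and the corresponding outputs $l(x)$ and $a_k(x)$.

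Take $M+1$ further predicates, each subject to $\forall x\,B(x)\vee\forall x\,\neg B(x)$. They give each world a string $b\in\{0,1\}^M$ and a flag $\mathit{On}$. Let $q_k(x)$ be the formula $\mathit{On}\wedge a_k(x)=b$. Add

$$\forall x\ \Pi\big(j(x)=b\big)>0,\qquad \exists x\ \big(j(x)=b+1\bmod 2^M\big),\tag{4}$$

$$\forall x\,\big(l(x)=l\to\rho_l(\Pi q_1(x),\Pi q_2(x),\Pi q_3(x))\big)\qquad(1\le l\le h).\tag{5}$$

The equations between strings abbreviate Boolean formulas of polynomial size over the unary predicates. All sentences used are Boolean combinations of role-free axioms of Section 4.1.

In a model, (4) shows that the set of inputs carried by individuals is closed under successor modulo $2^M$. So every input occurs. Let $y_a$ be the supremum of the degrees of the worlds that have string $a$ and satisfy $\mathit{On}$. Then $\Pi q_k(x)=y_{a_k(x)}$, and (5) shows that $(y_a)$ is a solution.

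Conversely, given a solution, take the domain $\{0,1\}^M$, with each element carrying itself as input. For each $a$, take a world of degree 1 with string $a$ in which $\mathit{On}$ fails. If $y_a>0$, also take a world of degree $y_a$ with string $a$ in which $\mathit{On}$ holds. This is a model. □

By (2), entailment is complete for the complementary classes. With linear inequalities, and in particular with defaults (1), possibilistic reasoning over $\mathcal C^2$ thus has the same complexity as classical reasoning in $\mathcal C^2$.

Finally, we show that degrees cannot be allowed to pass freely between individuals.

**Proposition 4.3** *Satisfiability with linear degree atoms becomes undecidable in each of the following cases:*

1. *degree atoms may have two free variables, even in equality-free two-variable sentences over three unary predicates;*
2. *one role in the language of Section 4.1 is required to be rigid.*

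*Proof.* Take a deterministic two-counter machine with states $1,\dots,h$. Code the configuration $(q,k,l)$ by $(q/h,2^{-k},2^{-l})$. Incrementing a counter halves its code, decrementing doubles it, and the zero test compares it with 1. Hence there is a Boolean combination $\mathit{Next}(u,u')$ of linear equations which, for a code $u$, holds exactly when $u'$ codes the successor configuration. It fails if $u$ codes a halting configuration.

(1) Write $u(x)$ for $(\Pi P_1(x),\Pi P_2(x),\Pi P_3(x))$. Assert that some $u(x)$ codes the initial configuration, and that $\forall x\,\exists y\,\mathit{Next}(u(x),u(y))$. A model yields an infinite run.

Conversely, let $v(0),v(1),\dots$ code an infinite run. On the domain $\mathbb N$, take a world of degree 1 in which all $P_i$ are empty. For each $a$ and $i$, add a world of degree $v_i(a)$ in which $P_i=\{a\}$ and the other two predicates are empty. This is a model.

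(2) Let $R$ be the rigid role, and take fresh concepts $P'_i$. Keep the condition on the initial configuration. Replace the second sentence by the axioms

$$\top\to\exists R.\top,\qquad P_i'\to\forall R.P_i,\qquad\neg P'_i\to\forall R.\neg P_i,$$

$$\top\to[\mathit{Next}(\Pi P_1,\Pi P_2,\Pi P_3,\Pi P'_1,\Pi P'_2,\Pi P'_3)].$$

If $R(a,b)$ holds, rigidity gives $\Pi P'_i(a)=\Pi P_i(b)$. So a model again yields an infinite run. For the converse, expand the model from (1) by interpreting $R$ as the successor relation and $P'_i$ as $\{a\mid a+1\in P_i\}$. □

## 5 Conclusion

The reduction of possibilistic to classical entailment does not depend on closed formulas or constant weights. It extends to monodic sentences with nested degrees, polynomial inequalities, equality and counting. This gives a decidability criterion for every suitable classical fragment, and tight complexity bounds for $\mathcal C^2$ and for terminological logics with possibilistic concepts. The classical tests have exponential size, so the method of [10] remains preferable for the knowledge bases that it covers.

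Our results decide what follows from terminological defaults in *all* possibilistic models. They do not select preferred models, as the nonmonotonic inference of [2] does for propositional defaults. Theorem 3.5 describes all ceilings of a knowledge base, and may be a starting point for such a selection.

## References

[1] A. Artale, C. Hampson, R. Kontchakov, A. Mazzullo, F. Wolter. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165, 2025.

[2] S. Benferhat, D. Dubois, H. Prade. Representing default rules in possibilistic logic. *Proc. KR*, 1992.

[3] M. Bläser, J. Dörfler, M. Liśkiewicz, B. van der Zander. The existential theory of the reals with summation operators. *Proc. ISAAC*, 2024. arXiv:2405.04697.

[4] D. Dubois, J. Lang, H. Prade. Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, vol. 3, 1994.

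[5] D. Dubois, H. Prade, S. Schockaert. Generalized possibilistic logic: foundations and applications to qualitative reasoning about uncertainty. *Artificial Intelligence* 252, 2017.

[6] L. Fariñas del Cerro, A. Herzig. A modal analysis of possibility theory. *Proc. ECSQAU*, 1991.

[7] N. Friedman, J. Y. Halpern, D. Koller. First-order conditional logic for default reasoning revisited. *ACM Trans. Computational Logic* 1, 2000.

[8] L. Gómez Álvarez, S. Rudolph. Putting perspective into OWL [sic]: complexity-neutral standpoint reasoning for ontology languages via monodic S5 over counting two-variable first-order logic. arXiv:2508.00653, 2025.

[9] C. Hampson, A. Kurucz. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. *ACM Trans. Computational Logic* 16, 2015.

[10] B. Hollunder. An alternative proof method for possibilistic logic and its application to terminological logics. *Proc. UAI*, 1994.

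[11] J. C. Jung, C. Lutz, S. Goncharov, L. Schröder. Monodic fragments of probabilistic first-order logic. *Proc. ICALP*, 2014.

[12] M. Marx. Complexity of products of modal logics. *J. Logic and Computation* 9, 1999.

[13] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[14] I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *J. Logic, Language and Information* 14, 2005. arXiv:cs/0411031.

[15] I. Pratt-Hartmann. Data-complexity of the two-variable fragment with counting quantifiers. *Information and Computation* 207, 2009. arXiv:0806.1636.

[16] G. Qi, J. Z. Pan, Q. Ji. Extending description logics with uncertainty reasoning in possibilistic logic. *Proc. ECSQARU*, 2007.

[17] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Computation* 13, 1992.

[18] V. Weispfenning. The complexity of linear problems in fields. *J. Symbolic Computation* 5, 1988.

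[19] F. Wolter, M. Zakharyaschev. Decidable fragments of first-order modal logics. *J. Symbolic Logic* 66, 2001.

[20] B. van der Zander, M. Bläser, M. Liśkiewicz. The hardness of reasoning about probabilities and causality. *Proc. IJCAI*, 2023.
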